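\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\ct}{\mathsf{ct}}
\newcommand{\fr}{\mathsf{fr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Method of Types for Mutation Systems\\ with Point Mutations or Full Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
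A mutation system is a word that evolves by random local changes, and it models data stored in the DNA of a living organism. Earlier work describes the typical behavior of its $k$-tuple frequencies. We show that, under a positivity assumption, these frequencies determine the exponential order of the probability of each individual word, typical or not.

Suppose first that a symbol is replaced by a word of fixed length $\tau\ge2$, and that all such words are possible. We express the log-probability of any word after $n$ steps through its $k$-tuple counts and the Perron eigenvector of the $k$-substitution matrix, with error $O(n\log(2k)/k+k)$. This gives a Sanov theorem, whose rate function has a phase transition governed by the second eigenvalue.

We then allow arbitrary rules of bounded length, which may depend on the context and may delete symbols. If point substitutions and one-symbol insertions are possible, the exponent of a word of linear length is again determined by its $k$-tuple counts as $k\to\infty$, provided the number of steps may vary by a vanishing fraction. In both settings the R\'enyi entropy rates of all positive orders other than one exist. Finally, the counts satisfy a large deviation principle with a convex rate function whenever every reachable word can produce two disjoint copies of the starting word.
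\end{abstract}

\section{Introduction}

DNA can hold digital information either in a test tube or inside a living cell. In the second case, known as in-vivo storage \cite{shipman}, the cell maintains and copies the data, but it also changes them. Substitutions, duplications, insertions and deletions accumulate, and each new mutation acts on the result of the previous ones. This has led to the study of the words that mutations can generate \cite{farnoud}, of codes that correct them \cite{jain}, and of the entropy of the resulting random words \cite{polya,lou}. Similar processes are known in probability as random grammars \cite{malyshev}.

The basic obstacle in the probabilistic theory is that the distribution of the mutated word is hard to access. The probability of a word is a sum over all the histories that lead to it, and these histories tie together distant parts of the word. Research has therefore concentrated on the frequencies of $k$-tuples. Lou, Schwartz, Bruck and Farnoud \cite{lou} studied their almost sure limits for duplication and substitution systems, and bounded the entropy from above by counting the words that have those frequencies. Elishco \cite{elishco} treated laws that replace a symbol by a random word of fixed length, or of fixed average length, and identified the limiting frequencies through the eigenvectors of a $k$-substitution matrix. Koram and Elishco \cite{koram} proved a central limit theorem.

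Our goal is to find out how much of the distribution these frequencies capture. For memoryless and Markov sources the answer is the method of types \cite{csiszar}. Words with the same frequencies have essentially the same probability, so questions about rare events and error exponents reduce to counting. We prove the same principle, at the exponential scale and as $k\to\infty$, for two classes of mutation systems.

The first class consists of the fixed-length laws of \cite{elishco} that have full support. Here the eigenvector that gives the typical frequencies also gives the probability of every word (Theorem~\ref{th:formula}). The second class consists of all laws of bounded range that include point substitutions and one-symbol insertions, whatever their other rules are. For these laws the expected $k$-tuple counts need not satisfy a closed recursion, so no substitution matrix is available. We nevertheless show that the counts determine the exponent of every word of linear length, when a small tolerance in the number of steps is allowed (Theorem~\ref{th:types}). We also prove a large deviation principle under the weaker assumption that the system can always reproduce its starting word (Theorem~\ref{th:ldp}).

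The closest earlier results on rare events concern single symbols. When rules act on one symbol, the symbol counts form a P\'olya urn, and large deviations for urns are studied in \cite{flajolet,franchini,franchini2}. For $k\ge2$ the count vector is in general not a Markov chain, and we know of no earlier large deviation principle for it. Our proof that the rate function exists follows the Ruelle--Lanford idea of joining independent copies \cite{lanford,pfister}, and uses the continuous-time embedding of Athreya and Karlin \cite{athreya}. The main new tool is a factorization of histories (Lemma~\ref{lem:factor}), which holds for every law of bounded range.

The paper is organized as follows. Section~\ref{sec:pre} defines the model and recalls the known results that we use. Section~\ref{sec:tau} treats fixed-length laws with full support, where the results are explicit. Section~\ref{sec:local} treats general laws, first the large deviations and then the probability of a single word. Section~\ref{sec:conc} lists some open questions.

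\section{Preliminaries}\label{sec:pre}

Let $\cA$ be an alphabet of size $d\ge2$, let $\cA^\star$ be the set of finite words including the empty word $\emptyset$, and let $[n]=\{0,\dots,n-1\}$. Logarithms are natural. For a nonempty word $w$, we let $\ct_w(u)$ be the number of $i\in[|w|]$ such that $u$ occurs at position $i$ of $www\cdots$, and we put $\fr_w=\ct_w/|w|$.

Let $\cM$ be the set of functions $\nu:\cA^\star\to[0,\infty)$ with
\[\nu(u)=\sum_{a\in\cA}\nu(ua)=\sum_{a\in\cA}\nu(au),\]
equipped with pointwise convergence. These are the finite shift-invariant measures. The mass of $\nu$ is $|\nu|=\nu(\emptyset)$, and $\nu^{(k)}$ is its restriction to $\cA^k$. Thus $\ct_w\in\cM$ has mass $|w|$. For $|\nu|=1$ let $h(\nu)$ be the entropy rate of $\nu$, and put $h(t\nu)=th(\nu)$ for $t\ge0$.

\begin{definition}
A \textbf{local mutation law} of range $r$ consists of a probability vector $(q_1,\dots,q_r)$ and, for every word $u$ with $1\le|u|\le r$, a random word $\vt(u)$ of length at most $r$, possibly empty.

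In a \textbf{mutation step} on $w$, we choose a uniform position of $w$ and, independently, a length $\ell$ with probability $q_\ell$. The subword $u$ of length $\ell$ that starts at this position is replaced by a fresh sample of $\vt(u)$. If fewer than $\ell$ symbols remain, or if the whole word would disappear, the step is \textbf{void} and $w$ is unchanged.

A \textbf{mutation system} $S$ is the Markov chain obtained by repeating such steps from a nonempty starting word $S(0)=x$.
\end{definition}

We write $m=|x|$, $L_n=|S(n)|$ and $\pi_n=\ct_{S(n)}/n$. The $n$-step transition probabilities are denoted by $P_n(z,w)$, and $P_n(w)=P_n(x,w)$. Constants $c,C>0$ may depend on the system and may change from line to line.

A \emph{move} is either the void move, or a position together with a rule $u\to v$. A move of the second kind has probability $p(u,v)/|w|$, where $p(u,v)=q_{|u|}\Pr(\vt(u)=v)$. If $|w|>r$, the void move has probability at most $r/|w|$. A \emph{history} is a sequence of moves, and its probability is the product of their probabilities.

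\begin{definition}\label{def:classes}
\begin{enumerate}
\item A law is a \textbf{$\tau$-mutation law with full support} if $\tau\ge2$, $q_1=1$, and the support of $\vt(a)$ is $\cA^\tau$ for every $a\in\cA$.
\item A law has \textbf{point mutations} if, for every $a\in\cA$, we have $p(a,b)>0$ for all symbols $b\ne a$, and $p(a,v)>0$ for some $v\in\cA^2$.
\item A system is \textbf{self-reproducing} if from every word reachable from $x$ one can reach a word that contains two disjoint copies of $x$.
\end{enumerate}
\end{definition}

Each of the first two conditions implies the third, for every starting word.

\begin{example}
\begin{enumerate}
\item The tandem duplication and substitution rules of \cite{lou} are $u\to uu$ and $a\to b$. They have point mutations as soon as substitutions and duplications of length one occur. This remains true after adding deletions, inversions, or context-dependent rules such as $\mathsf{CG}\to\mathsf{TG}$.
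\item Let $q_1=1$, as in \cite{elishco}. Suppose that every symbol can produce a word containing any other symbol, and that some rule increases the length. Then the system started from a single symbol is self-reproducing.
\end{enumerate}
\end{example}

A sequence of random elements $X_n$ of a compact subset of $\cM$ satisfies a \emph{large deviation principle} (LDP) with a lower semicontinuous rate function $I$ if, for every Borel set $E$,
\[-\inf_{E^\circ}I\le\liminf_n\frac1n\log\Pr(X_n\in E)\le\limsup_n\frac1n\log\Pr(X_n\in E)\le-\inf_{\overline E}I.\]
By \cite[Th.~4.1.11]{dz}, it suffices that for every $\nu$ the quantity
\begin{equation}\label{eq:local}
I(\nu)=-\inf_{\cU\ni\nu}\limsup_n\frac1n\log\Pr(X_n\in\cU)
\end{equation}
is unchanged when $\limsup$ is replaced by $\liminf$. Here $\cU$ runs over the open neighborhoods of $\nu$.

The next statement is the process-level LDP for independent uniform symbols, in counting form.

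\begin{theorem}[{\cite[Sec.~6.5]{dz}}]\label{th:count}
For $\nu\in\cM$ with $|\nu|=1$,
\[\inf_{\cU\ni\nu}\limsup_{L\to\infty}\frac1L\log\bigl|\{w\in\cA^L:\fr_w\in\cU\}\bigr|=h(\nu),\]
and the same holds with $\liminf$.
\end{theorem}

Summing over lengths, we see that for every $\nu\in\cM$ the number of words with $\ct_w/n\in\cU$ grows in $n$ at an exponential rate that tends to $h(\nu)$ as $\cU$ shrinks to $\nu$.

\section{$\tau$-mutation systems}\label{sec:tau}

In this section the law is a $\tau$-mutation law with full support. Hence $L_n=m+n(\tau-1)$, and $p_0=\min\{p(a,v):a\in\cA,\ v\in\cA^\tau\}$ is positive.

We recall the $k$-substitution matrix $\bM^{(k)}$ of \cite{elishco}. Its column indexed by $v=v_0\cdots v_{k-1}$ is the sum of the following $k+\tau-1$ probability vectors on $\cA^k$:
\begin{itemize}
\item for $1\le j<k$, the law of the first $k$ symbols of $v_0\cdots v_{j-1}\vt(v_j)v_{j+1}\cdots v_{k-1}$;
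\item for $j\in[\tau]$, the law of the $k$-tuple at position $j$ of $\vt(v_0)v_1\cdots v_{k-1}$.
\end{itemize}
It is shown in \cite[Sec.~III]{elishco} that, when $L_n\ge k$,
\begin{equation}\label{eq:drift}
\E\bigl[\ct^{(k)}_{S(n+1)}\mid S(n)\bigr]=\Bigl(\bI+\frac{\bM^{(k)}-k\bI}{L_n}\Bigr)\ct^{(k)}_{S(n)}.
\end{equation}
It is also shown there that if $\bM^{(k)}$ is irreducible, then $\E[\fr^{(k)}_{S(n)}]$ converges to the probability vector $\mu^{(k)}$ with
\begin{equation}\label{eq:eigen}
\bM^{(k)}\mu^{(k)}=(k+\tau-1)\mu^{(k)}.
\end{equation}
Full support gives irreducibility, because one transition can replace $v_0$ by any two symbols. The vectors $\mu^{(k)}$ therefore define an element $\mu\in\cM$ of mass one. The main result of this section is that they describe all words, and not only the typical ones.

\begin{theorem}\label{th:formula}
For a $\tau$-mutation law with full support there is a constant $C$ such that the following hold for all $n\ge m$ and all $w\in\cA^{L_n}$.
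\begin{enumerate}
\item For every factorization $w=y_1\cdots y_K$ into possibly empty words,
\[\Bigl|\log P_n(w)-\sum_{i=1}^K\log\mu(y_i)\Bigr|\le CK\log\Bigl(2+\frac{L_n}{K}\Bigr).\]
\item For every $k\ge1$,
\[\Bigl|\log P_n(w)-\frac1k\sum_{u\in\cA^k}\ct_w(u)\log\mu(u)\Bigr|\le C\Bigl(\frac{n\log(2k)}{k}+k\Bigr).\]
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:noisy}
Let $\cA=\{0,1\}$, and let $\vt(a)$ consist of two copies of $a$, each flipped independently with probability $\alpha\in(0,1/2)$. Put $\theta=1-2\alpha$. For $k=2$, equation \eqref{eq:eigen} says that the correlation $\gamma$ of adjacent symbols satisfies $3\gamma=\theta^2+2\theta\gamma$. Thus
\[\mu(00)=\mu(11)=\frac{1+\gamma}{4},\qquad \mu(01)=\mu(10)=\frac{1-\gamma}{4},\qquad \gamma=\frac{\theta^2}{3-2\theta}.\]
Solving \eqref{eq:eigen} for larger $k$ gives the exponent of every long word to within $O(\log k/k)$ per symbol.
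\end{example}

For a function $F$ on words, define
\[RF(w)=\sum_{w=yvz,\ |v|=\tau}\ \sum_{a\in\cA}p(a,v)F(yaz).\]
Conditioning on the last move gives
\begin{equation}\label{eq:rec}
P_n(w)=\frac{RP_{n-1}(w)}{L_{n-1}}.
\end{equation}
The idea of the proof is that a product of values of $\mu$ almost solves the same recursion. We first need a lemma.

\begin{lemma}\label{lem:mu}
\begin{enumerate}
\item $P_n(w)\ge e^{-CL_n}$ for all $n\ge m$ and $w\in\cA^{L_n}$.
\item $\mu(ua)\ge p_0\mu(u)$ and $\mu(au)\ge p_0\mu(u)$ for all $u\in\cA^\star$ and $a\in\cA$.
\item $\bigl|R\mu(u)-|u|\mu(u)\bigr|\le C\mu(u)$ for all $u\in\cA^\star$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The chosen positions are independent of the symbols, so we may condition on them. With a probability that does not depend on $n$, the first $m$ steps replace all the symbols of $x$. In that case some choice of the $n$ replacement words produces $w$, and this choice has probability at least $p_0^n$. This proves 1).

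Consider a symbol of $S(n)$ that was created by a mutation. Given all the other symbols ever created, it equals $a$ with probability at least $p_0$. At most $m$ symbols are not of this kind, so $\E[\ct_{S(n)}(ua)]\ge p_0(\E[\ct_{S(n)}(u)]-m)$ for large $n$. Dividing by $L_n$ and letting $n\to\infty$ gives the first inequality in 2). The second is symmetric.

For 3), the case $u=\emptyset$ is trivial. Otherwise let $k=|u|$, and expand coordinate $u$ of $\bM^{(k)}\mu^{(k)}$ into its $k+\tau-1$ terms. The terms in which the replacement word lies entirely inside the $k$-tuple add up to $R\mu(u)$, since the unused symbols of $v$ can be summed out. At most $2\tau-2$ terms remain. In each of them, the symbols of $u$ that do not come from the replacement word form a prefix or a suffix $u'$ of $u$ with $|u'|\ge k-\tau$. This word must occur at a fixed place in $v$. By 2), the term is at most $\mu(u')\le p_0^{-\tau}\mu(u)$. Now use \eqref{eq:eigen}.
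\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:formula}]
Fix $K$. For a word $w$ together with a factorization into $K$ blocks, put $F=\prod_i\mu(y_i)$. Let $a_n$ and $b_n$ be the minimum and the maximum of $P_n(w)/F$ over all words of length $L_n$ and all such factorizations.

Each predecessor $yaz$ of $w=yvz$ inherits a factorization. We remove the symbols of $v$ from their blocks, and put $a$ in their place in the first block that meets $v$. Consider the sum $RF(w)$ formed with these factorizations.

The occurrences of $v$ inside a single block contribute $F\sum_iR\mu(y_i)/\mu(y_i)$, which is $(L_n+O(K))F$ by Lemma~\ref{lem:mu}. There are at most $\tau K$ other occurrences. Each of them removes $\tau$ symbols from the ends of blocks and appends one symbol, so it contributes between $0$ and $p_0^{-\tau}F$. Hence, for a constant $C_1$,
\[|RF(w)-L_{n-1}F|\le C_1KF.\]
By \eqref{eq:rec} and the positivity of $R$,
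\[a_n\ge a_{n-1}\Bigl(1-\frac{C_1K}{L_{n-1}}\Bigr),\qquad b_n\le b_{n-1}\Bigl(1+\frac{C_1K}{L_{n-1}}\Bigr).\]
Let $n_0$ be the least integer with $n_0\ge m$ and $L_{n_0}\ge2C_1K$. Then $L_{n_0}=O(K)$. For $m\le n\le n_0$, Lemma~\ref{lem:mu} shows that $P_n(w)$ and $F$ both lie in $[e^{-CK},1]$. For $n>n_0$ we iterate the two inequalities, using $\sum_{j=n_0}^{n-1}K/L_j=O(K\log(2+L_n/K))$. This proves 1).

For 2), fix $j\in[k]$ and cut $w$ at the positions congruent to $j$ modulo $k$. Apply 1) with $K=\lceil L_n/k\rceil+1$, and average over $j$. Every non-cyclic occurrence of a $k$-tuple is a block for exactly one $j$. The short blocks at the two ends, and the occurrences that wrap around, contribute $O(k)$, because $|\log\mu(u)|\le|u|\log(1/p_0)$.
\end{IEEEproof}

\begin{corollary}[Sanov theorem]\label{cor:sanov}
For a $\tau$-mutation law with full support, the limit
\[D(\nu\|\mu)=\lim_{k\to\infty}\frac1k\sum_{u\in\cA^k}\nu(u)\log\frac{\nu(u)}{\mu(u)}\]
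exists for every $\nu\in\cM$ of mass one. On the set of such $\nu$, the frequencies $\fr_{S(n)}$ satisfy an LDP with rate function $(\tau-1)D(\cdot\|\mu)$.
\end{corollary}

\begin{IEEEproof}
Put $\phi_k(\nu)=-\frac1k\sum_{u\in\cA^k}\nu(u)\log\mu(u)$. Apply Theorem~\ref{th:formula} to words whose frequencies tend to $\nu$, which exist by Theorem~\ref{th:count}. We get
\[|\phi_k(\nu)-\phi_{k'}(\nu)|\le C\Bigl(\frac{\log(2k)}{k}+\frac{\log(2k')}{k'}\Bigr).\]
So $\phi_k$ converges uniformly to a continuous function $\phi$, and $D(\nu\|\mu)=\phi(\nu)-h(\nu)$. Moreover,
\begin{equation}\label{eq:phi}
P_n(w)=\exp\bigl(-L_n\phi(\fr_w)+o(n)\bigr)
\end{equation}
uniformly in $w\in\cA^{L_n}$. Multiplying by the number of words in Theorem~\ref{th:count} evaluates \eqref{eq:local}, with both $\limsup$ and $\liminf$.
\end{IEEEproof}

Our next goal is the cost of a small deviation. Let $\rho<1$ be the largest value of $(\operatorname{Re}\lambda-1)/(\tau-1)$ over the eigenvalues $\lambda\ne\tau$ of $\bM^{(1)}$, and define
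\[J_k(\xi)=\inf\bigl\{(\tau-1)D(\nu\|\mu):\ |\nu|=1,\ \|\nu^{(k)}-\mu^{(k)}\|_1\ge\xi\bigr\}.\]

\begin{theorem}\label{th:transition}
For a $\tau$-mutation law with full support and every $k\ge1$,
\[\lim_{\xi\downarrow0}\frac{\log J_k(\xi)}{\log\xi}=\max\Bigl\{2,\frac1{1-\rho}\Bigr\}.\]
\end{theorem}

In Example~\ref{ex:noisy} we have $\rho=1-4\alpha$, so the exponent leaves the value $2$ at $\alpha=1/8$. The threshold $\rho=1/2$ is familiar from the fluctuations of urns \cite{janson}. The exponent $1/(1-\rho)$, and its explanation by an early deviation, are known for the elephant random walk \cite{jack}. The theorem shows that longer tuples add no cheaper mechanism.

\begin{IEEEproof}
Constants in this proof may depend on $k$, and on the parameter $\sigma$ below. Put $\bN=\bM^{(k)}-k\bI$, and let $\cV$ be the span of the vectors $\ct_w^{(k)}$ with $|w|\ge k$. By \eqref{eq:drift}, $\cV$ is invariant under $\bN$, and the map to symbol counts intertwines $\bN$ with $\bM^{(1)}-\bI$.

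Run the system from $w$ in continuous time, with each symbol mutating at rate one. The expected count vector at time $t$ is $e^{t\bN}\ct^{(k)}_w$. It also equals $\sum_a\ct_w(a)g_a(t)+O(k|w|)$ uniformly in $t$, where $g_a(t)$ is the expected vector of non-cyclic counts in the descendant of $a$. Thus $e^{t\bN}$ is bounded on the vectors of $\cV$ whose symbol counts vanish. It follows that on the zero-sum subspace $\cV_0$ of $\cV$, all eigenvalues of $\bN$ have real part at most $(\tau-1)\max\{\rho,0\}$.

Fix $\sigma\in(\max\{\rho,1/2\},1)$. Choose an inner product on $\cV_0$ for which $\langle\bN v,v\rangle\le(\tau-1)\sigma\langle v,v\rangle$. Then $\Pi_j=\prod_{i=j}^{n-1}(\bI+\bN/L_i)$ has norm at most $C(n/j)^\sigma$ on $\cV_0$. Let $X_j=\ct^{(k)}_{S(j)}-L_j\mu^{(k)}\in\cV_0$ and $j_0=\lfloor\beta n\rfloor$, where $0<\beta<1$. By \eqref{eq:drift} and \eqref{eq:eigen},
\begin{equation}\label{eq:mart}
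X_n=\Pi_{j_0}X_{j_0}+\sum_{j=j_0+1}^n\Pi_j\zeta_j,
\end{equation}
where the $\zeta_j\in\cV_0$ are bounded martingale differences. The first term has norm at most $C\beta^{1-\sigma}n$, and $\sum_{j>j_0}(n/j)^{2\sigma}\le C\beta^{1-2\sigma}n$. Take $\beta=c\xi^{1/(1-\sigma)}$ with $c$ small. Azuma's inequality gives
\begin{equation}\label{eq:azuma}
\Pr\bigl(\|X_n\|_1>\xi L_n/2\bigr)\le C\exp\bigl(-cn\xi^{1/(1-\sigma)}\bigr).
\end{equation}
By Corollary~\ref{cor:sanov}, $J_k(\xi)\ge c\xi^{1/(1-\sigma)}$. Letting $\sigma$ decrease gives one half of the theorem.

For the other half we may take $k=1$, because $J_k\le J_1$. Write $\bM=\bM^{(1)}$. Let $\mathbf l$ be a left eigenvector for an eigenvalue $\lambda$ that attains $\rho$, so that $\mathbf l\cdot\mu^{(1)}=0$, and choose $a$ with $\mathbf l(a)\ne0$. By Lemma~\ref{lem:mu}, $S(j_0)$ is a run of the symbol $a$ with probability at least $e^{-C\beta n}$. On this event
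\[|\mathbf l\cdot\Pi_{j_0}X_{j_0}|=|\mathbf l(a)|L_{j_0}\prod_{i=j_0}^{n-1}\Bigl|1+\frac{\lambda-1}{L_i}\Bigr|\ge c\beta^{1-\rho}n,\]
while the sum in \eqref{eq:mart} is $o(n)$ in conditional probability. Hence $J_1(c\beta^{1-\rho})\le C\beta$.

Finally, modify the law so that each step uses the word $a^\tau$ with probability $\xi$, and the original law otherwise. The relative entropy of the first $n$ moves with respect to the original system is at most $n\xi^2/p_0$. By \eqref{eq:azuma}, the new symbol frequencies converge in probability to the new Perron vector $\mu'$, which satisfies
\[(\bM-\tau\bI)(\mu'-\mu^{(1)})=\xi(\bM\mu'-\tau\mathbf e_a).\]
Every coordinate of the right-hand side other than $a$ is at least $\xi\tau p_0$. So $\|\mu'-\mu^{(1)}\|_1\ge c\xi$. By the data processing inequality, an event whose probability tends to one under the modified law has original probability at least $\exp(-n\xi^2/p_0-o(n))$. Hence $J_1(c\xi/2)\le\xi^2/p_0$.
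\end{IEEEproof}

\begin{remark}
When $\rho>1/2$, no linear function of $\ct_w^{(k)}$ with a fixed $k$ approximates $\log P_n(w)$ uniformly to within $o(n)$. Otherwise the rate function would be that of a Markov chain with positive transition probabilities, which grows at least quadratically.
\end{remark}

\section{Local mutation systems}\label{sec:local}

We now allow arbitrary local laws. The length of the word is then random, and a rare outcome may be best explained by a history that stays short for many steps, or that grows and shrinks again. For this reason we normalize the counts by $n$ and work with $\pi_n$, which lies in the compact set $\{\nu\in\cM:|\nu|\le m+r\}$.

\subsection{Large deviations}

\begin{theorem}\label{th:ldp}
For every self-reproducing mutation system, $\pi_n$ satisfies an LDP with a convex rate function $I$.
\end{theorem}

By the contraction principle, the same holds for $\ct^{(k)}_{S(n)}/n$ with $k$ fixed. To prove the theorem we repeat a short successful history many times. The parts of it that loop at a short word are repeated one after another, and the rest is repeated side by side.

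\begin{IEEEproof}
Define $I$ by \eqref{eq:local}. Fix $\nu$ with $I(\nu)<\infty$, an integer $k$, and a small $\eps>0$. We write $o_\eps$ for quantities that tend to zero with $\eps$ when $\nu$ and $k$ are fixed. It suffices to show that, for all large $n$,
\begin{equation}\label{eq:goal}
\Pr\bigl(\|\pi_n^{(k)}-\nu^{(k)}\|_1\le o_\eps\bigr)\ge e^{-n(I(\nu)+o_\eps)}.
\end{equation}
Choose $B>\max\{m,r,1/\eps\}$ with $2(r/B)^\eps\le e^{-I(\nu)-1}$. Call a word \emph{short} if its length is at most $B$, and let $\cF$ be the set of short words. Let
\[\Gamma=\{w:\|\ct_w^{(k)}-N\nu^{(k)}\|_1\le\eps N\}.\]
By \eqref{eq:local}, we can choose $N$, as large as we like in terms of $B$, with $\Pr(S(N)\in\Gamma)\ge e^{-N(I(\nu)+\eps)}$.

\emph{Step 1: removing loops and void moves.} Take a history of $N$ moves that ends in $\Gamma$. Erase the loop from $z_1=x$ to the last visit to $z_1$. Continue to the next short word $z_2$, erase the loop up to the last visit to $z_2$, and so on. The words $z_i$ are distinct, and the reduced history makes at most $|\cF|$ moves from short words. The words $z_i$ and the loop lengths $l_i$ can be chosen in a number of ways that is polynomial in $N$. So for one such choice,
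\[\prod_iP_{l_i}(z_i,z_i)\cdot\Pr(\cH_0)\ge e^{-N(I(\nu)+2\eps)},\]
where $\cH_0$ is the corresponding set of reduced histories. These have $N-l$ moves, with $l=\sum_il_i$.

The histories with more than $\eps N$ void moves at words outside $\cF$ have total probability at most $2^N(r/B)^{\eps N}\le\Pr(\cH_0)/2$. Discard them, and erase the void moves from the others. This does not decrease the probability of a history, and each result comes from at most $\sum_{j\le2\eps N}\binom Nj=e^{No_\eps}$ histories. We obtain a set $\cH$ of histories from $x$ to $\Gamma$ that have no void moves and have a common length $N'\in[N-l-2\eps N,N-l]$. They satisfy
\begin{equation}\label{eq:reduced}
e^{-\kappa l}\Pr(\cH)\ge e^{-N(I(\nu)+o_\eps)},
\end{equation}
where $e^{-\kappa}$ is the largest value of $P_{l_i}(z_i,z_i)^{1/l_i}$ over $l_i>0$. If $l=0$, we put $\kappa=0$ and skip the loop below.

\emph{Step 2: making copies.} Let $K\to\infty$, with all the choices above fixed. Go from $x$ to the word $z_i$ that attains $\kappa$, repeat its loop for $Kl+O_N(1)$ steps, and then go to a word that contains $x$. This has probability at least $e^{-\kappa Kl-O_N(1)}$.

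Fix a history without void moves from $x$ to a word with two disjoint copies of $x$. It can be performed on any copy of $x$ inside a longer word. Given $j$ copies, we perform it on $j'\le j$ of them, one stage at a time. Each stage can be carried out in $j'!$ orders, and the word has length $O_B(j)$. So the round has probability at least $e^{-O_B(j)}$.

By repeated doubling we reach a word with $K$ disjoint copies of $x$. This takes $O(K)$ steps and has probability at least $e^{-O_B(K)}$. The word has $J\le CK+O_B(1)$ other symbols, where $C$ does not depend on $B$ or $N$.

\emph{Step 3: running the copies.} Pass to continuous time, with each position chosen at rate one. Let $f(t)$ be the probability that the moves made from $x$ up to time $t$ form a history in $\cH$. Given such a history, the time of its last move has mean at most $|\cF|+N/B$, and its final word is then held for an exponential time of rate at most $m+rN$. Put $t_0=2(|\cF|+N/B)+1$. Markov's inequality gives $\int_0^{t_0}f\ge\Pr(\cH)/(CN)$. Hence $f(t)\ge\Pr(\cH)/(CNt_0)$ for some $t\le t_0$.

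The density of a timed history is the product of the weights $p(u,v)$ of its moves and $\exp(-\int_0^t\text{length})$. This expression is multiplicative under concatenation. Therefore, with probability at least $f(t)^Ke^{-Jt}$, each of the $K$ copies follows a history in $\cH$ by time $t$ and no other move occurs. This is also a lower bound for the corresponding event for the next $KN'$ discrete steps. Since $t_0\le3\eps N$ for large $N$, it is at least $\Pr(\cH)^Ke^{-KNo_\eps}$.

\emph{Step 4: conclusion.} By \eqref{eq:reduced}, the whole construction has probability at least $e^{-KN(I(\nu)+o_\eps)}$. It takes between $(1-3\eps)KN$ and $(1+\eps)KN$ steps. Take $K=\lfloor n/((1+\eps)N)\rfloor$, and let the remaining $O(\eps n)$ steps be arbitrary. Each of these steps, each junction between copies, and each extra symbol changes the count vector by $O(k+r)$. This proves \eqref{eq:goal}, and hence the LDP.

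For convexity, let $\nu$ and $\nu'$ have finite rate. The LDP allows us to choose the same $N$ for both. Apply Step~1 to each of them, obtaining $l,\cH$ and $l',\cH'$. Spend $K(l+l')$ steps on the better of the two loops, and make $2K$ copies of $x$. Let half of them follow $\cH$ and half follow $\cH'$. If the two times in Step~3 differ, hold the faster copies unchanged at the start, at a cost of at most $e^{-mt_0}$ each. This gives $I(\frac{\nu+\nu'}2)\le\frac12(I(\nu)+I(\nu'))$, and lower semicontinuity gives convexity.
\end{IEEEproof}

\subsection{The probability of a single word}

A word may be reachable in $n$ steps while a very similar word needs a few more. We therefore allow a tolerance in the number of steps, and define
\[P_n^\eps(w)=\max\{P_j(w):|j-n|\le\eps n\}.\]
We now state the main result of this section.

\begin{theorem}[Method of types]\label{th:types}
Let $S$ be a mutation system whose law has point mutations, and let $I$ be its rate function.
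\begin{enumerate}
\item For every $\eps>0$ there are $k$ and $\delta>0$ such that the following holds for all large $n$. If $|w|\le|w'|$ and $\|\ct_w^{(k)}-\ct_{w'}^{(k)}\|_1\le\delta n$, then
\[P_n(w)\le e^{\eps n}P_n^\eps(w')+e^{-n/\eps}.\]
\item If $w_n$ is any sequence of words with $\ct_{w_n}/n\to\nu\ne0$, then
\[\lim_{\eps\downarrow0}\liminf_n\frac1n\log P_n^\eps(w_n)=\lim_{\eps\downarrow0}\limsup_n\frac1n\log P_n^\eps(w_n)=-I(\nu)-h(\nu),\]
where the value $-\infty$ is allowed.
\end{enumerate}
\end{theorem}

Thus the probability $e^{-nI(\nu)}$ of a type is spread evenly, to exponential order, over its $e^{nh(\nu)}$ words. Some assumption on the law is needed. Under the rules $a\to aa$ with $x=01$, the words $0^j1^j$ and $1^j0^j$ have the same counts, but only the first can occur.

Before the proof we explain its idea. Words with similar counts consist of the same long blocks in a different order. We show that a history of $w$ can be rearranged so that it first produces a short word, and then develops the blocks separately. The second part is equally likely for every order of the blocks. The short word can be reordered by point mutations at a small cost.

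Call two words \emph{$\Delta$-close} if there are at most $\Delta$ nonempty words $y_1,\dots,y_K$ that occur at disjoint places in each of the two, in any order, and that cover all but at most $\Delta$ symbols of each.

\begin{lemma}\label{lem:tiles}
Any two nonempty words $w,w'$ are $\Delta$-close with
\[\Delta=\|\ct_w^{(k)}-\ct_{w'}^{(k)}\|_1+\frac{2(|w|+|w'|)}{k}+O_k\bigl(\sqrt{|w|+|w'|}\bigr).\]
\end{lemma}

The proof is given in the appendix. The next lemma is the core of the argument, and it needs no assumption on the local law.

\begin{lemma}[Factorization]\label{lem:factor}
For every mutation system and every $\eta>0$ there is $\delta>0$ such that, for all large $n$ and all $\delta n$-close nonempty words $w,w'$,
\[P_n(w)\le e^{-n/\eta}+e^{\eta n}\max\,P_{n_1}(z)P_{n_2}(z',w').\]
The maximum is over integers $n_1,n_2\ge0$ with $(1-\eta)n\le n_1+n_2\le n$, and over nonempty words $z,z'$ of length at most $\eta n$ with $|z'|-|z|=|w'|-|w|$.
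\end{lemma}

\begin{IEEEproof}
Let $G$ be a large integer, chosen at the end in terms of $\eta$. We will then take $\delta\le4^{-G}$ small and $n$ large. Put $\Delta=\delta n$, and fix common blocks $y_1,\dots,y_K$ of $w$ and $w'$, numbered from left to right in $w$. Consider a history of $n$ moves from $x$ to $w$. Move $j$ is the one that leads from $S(j)$ to $S(j+1)$.

\emph{Step 1: a threshold.} Consider the $G$ numbers $\theta=2^{-g}n$ with $G<g\le2G$. For each $j$, the sum of $\theta/L_j$ over those $\theta$ with $\theta<L_j$ is at most $2$. Hence one of them satisfies
\begin{equation}\label{eq:pigeon}
\sum_{j<n:\ L_j>\theta}\frac{\theta}{L_j}\le\frac{2n}{G}.
\end{equation}
Take the largest such $\theta$. Let $T\le n$ be the least index such that $L_j>\theta$ for all $T\le j<n$. For large $n$ we have $\theta>m+r$, and therefore $L_T\le2\theta$. Also $\Delta\le\theta$.

\emph{Step 2: inner and outer moves.} We define disjoint, possibly empty, intervals $Y_1(j),\dots,Y_K(j)$ of $S(j)$, for $j=n,n-1,\dots,T$. We start with the occurrences of $y_1,\dots,y_K$ in $w$. A void move leaves the intervals unchanged. If move $j$ is not void, let $O$ be the interval of $S(j+1)$ that it writes.
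\begin{itemize}
\item The move is \emph{inner} if $O$ is a nonempty subinterval of some $Y_i(j+1)$, or if $O$ is empty and both of its neighbors lie in the same $Y_i(j+1)$. Then $Y_i(j)$ is $Y_i(j+1)$ with the move undone. The other intervals keep their symbols.
\item Otherwise the move is \emph{outer}, and $Y_i(j)=Y_i(j+1)\setminus O$ for all $i$. The removed symbols form a prefix or a suffix of $Y_i(j+1)$. We say that the move \emph{hands} them to block $i$, on the left or on the right. If they are the whole interval, we regard them as handed on the left.
\end{itemize}
In forward time, inner moves act inside the intervals. Outer moves act outside them, and may attach part of their output to an interval or start an interval that was empty until then. A nonempty interval never becomes empty.

Let $z_i(j)$ be the word obtained from $Y_i(T)$ by attaching the symbols handed to block $i$ by the moves before $j$, ignoring all inner moves. Put $z_i=z_i(n)$. Let $z$ and $z'$ be obtained from $w$ and $w'$ by replacing each $y_i$ with $z_i$. Then $|z'|-|z|=|w'|-|w|$. We extract two histories.
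\begin{itemize}
\item In $S(j)$, replace each $Y_i(j)$ by $z_i(j)$. Inner moves do not change this word. Since $z_i(j)$ is empty exactly when $Y_i(j)$ is, outer moves act on it by the same rules as on $S(j)$. So the outer moves form a history through words $U_0=S(T),U_1,\dots,U_\alpha=z$.
\item In $w'$, replace each $y_i$ by $Y_i(j)$, and attach in advance all the symbols that will be handed to block $i$ by moves $j,j+1,\dots$. Outer moves do not change this word. So the inner moves form a history through words $V_0=z',V_1,\dots,V_\beta=w'$.
\end{itemize}
None of these words is empty. Call the sequence of labels inner, outer and void of moves $T,\dots,n-1$ the \emph{pattern}.

The moves from $T$ on are determined by the two histories, the pattern, and the places of the $z_i$ in $z$. To see this, undo the moves from the last to the first, keeping track of $Y_i(j)$ and $z_i(j)$. An inner move is located within its interval by the inner history. The output of an outer move consists of symbols outside the intervals and of symbols just handed, which occupy the same end of $z_i(j+1)$ and of $Y_i(j+1)$. If it is empty, it lies at a gap that is not inside an interval. In both cases the outer history locates it.

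\emph{Step 3: few symbols are handed.} Call move $j\ge T$ \emph{special} if it is void, or if it hands symbols to a block with $Y_i(j)$ nonempty. Call the history \emph{bad} if it has more than $\theta$ special moves.

The \emph{record} of a history consists of $\theta$, $T$, the places of the intervals at time $T$, the pattern, and one more item for each outer move. This item tells which output symbols join the interval on the left, which join the interval on the right, and which form new intervals. There are at most $C^n$ records, where $C$ does not depend on $\delta$.

Fix a record with more than $\theta$ special moves. On histories consistent with it, the intervals at time $j$ are determined by the moves before $j$, there are at most $\Delta$ of them, and $L_j>\theta$ for $T\le j<n$. A special move is void or acts on a subword adjacent to an interval. Its conditional probability is therefore at most $(2\Delta+r)/\theta\le3\delta4^G$. So, for small $\delta$, the bad histories have total probability at most
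\[C^n\bigl(3\delta4^G\bigr)^{4^{-G}n}\le e^{-n/\eta}.\]

Now let the history be good. A move that hands symbols and is not special starts an interval, so there are at most $\Delta$ such moves. At most $2r\theta$ symbols are handed in total, and hence
\begin{equation}\label{eq:short}
|z|,\,|z'|\le\Delta+L_T+2r\theta\le(2r+3)\theta.
\end{equation}

\emph{Step 4: summing over good histories.} Suppose that $i$ outer moves and $i'$ inner moves occur among moves $T,\dots,j-1$. Adding up the changes in length gives
\[|U_i|+|V_{i'}|=L_j+|z'|.\]
Put $W_j=|U_i|+|V_{i'}|+r$. By \eqref{eq:pigeon} and \eqref{eq:short},
\[\prod_{j=T}^{n-1}\frac1{L_j}=\prod_{j=T}^{n-1}\frac1{W_j}\Bigl(1+\frac{|z'|+r}{L_j}\Bigr)\le e^{(4r+8)n/G}\prod_{j=T}^{n-1}\frac1{W_j}.\]
Fix the two extracted histories. Consider the Markov chain on pairs $(i,i')$ that increases $i$, increases $i'$, or stays put, with probabilities proportional to $|U_i|$, $|V_{i'}|$ and $r$. Distinct patterns are distinct paths of this chain with $n-T$ steps, so their probabilities sum to at most one. Equivalently,
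\[\sum_{\text{patterns}}r^{\,n-T-\alpha-\beta}\prod_{j=T}^{n-1}\frac1{W_j}\le\prod_{i<\alpha}\frac1{|U_i|}\prod_{i'<\beta}\frac1{|V_{i'}|}.\]
A void move has probability at most $r/L_j$, and the other moves keep their weights $p(u,v)$. Thus, summed over patterns, the probability of moves $T,\dots,n-1$ is at most $e^{(4r+8)n/G}$ times the product of the probabilities of the two extracted histories.

Now fix $\theta,T,\alpha,\beta,z,z'$ and the places of the $z_i$ in $z$. Sum over the first $T$ moves and over the two extracted histories. The result is at most
\[e^{(4r+8)n/G}P_{T+\alpha}(z)P_\beta(z',w').\]
Here $T+\alpha+\beta\ge n-\theta$, since there are at most $\theta$ void moves from $T$ on. The places of the $z_i$ can be chosen in at most $3^{|z|}$ ways. By \eqref{eq:short}, the number of choices for all the fixed data is at most $G(n+1)^3e^{C2^{-G}n}$. Choosing $G$ large proves the lemma.
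\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:types}]
We first show that if $1\le|z|\le|z'|$, then
\begin{equation}\label{eq:connect}
P_j(z,z')\ge e^{-C|z'|}\quad\text{for some }j\le2|z'|.
\end{equation}
Each step adds exactly one symbol with probability at least $c$. So some word of length $|z'|$ is reached in $|z'|-|z|$ steps with probability at least $(c/d)^{|z'|}$. If it differs from $z'$ in $b$ places, we can correct these in any order. This has probability at least $b!\,(c/|z'|)^b\ge e^{-C|z'|}$, which proves \eqref{eq:connect}.

For 1), we may assume that $|w|\le m+rn$, as otherwise $P_n(w)=0$. Take $\eta$ much smaller than $\eps$. By Lemma~\ref{lem:tiles}, if $k$ is large and $\delta$ is small, then $w$ and $w'$ are close enough for Lemma~\ref{lem:factor}. The words in that lemma satisfy $|z|\le|z'|\le\eta n$. Inserting \eqref{eq:connect} between its two factors gives
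\[P_{n_1}(z)P_{n_2}(z',w')\le e^{C\eta n}P_{n_1+j+n_2}(w'),\qquad|n_1+j+n_2-n|\le2\eta n.\]
This proves 1).

For 2), put $\Phi=I+h$. We claim that for every $\nu\in\cM$ and every real $A<\Phi(\nu)$, there is a neighborhood $\cU$ of $\nu$ such that, for large $n$,
\begin{equation}\label{eq:max}
P_n(w)\le e^{-An}\quad\text{whenever }\ct_w/n\in\cU.
\end{equation}
For $\nu=0$ this follows from the LDP. Otherwise choose $\eta>0$ and a real $A'<I(\nu)$ with $A'+h(\nu)-3\eta>A$. By the LDP there are a neighborhood $\cU_0$ of $\nu$ and $\eps\in(0,\eta)$, with $1/\eps>A+1$, such that for large $n$
\[\sum_{w':\ \ct_{w'}/n\in\cU_0}P_n^\eps(w')\le e^{-A'n}.\]
Take $k$ and $\delta$ from 1). If $\cU$ is small enough, Theorem~\ref{th:count} provides, for every $w$ as in \eqref{eq:max}, at least $e^{n(h(\nu)-\eta)}$ words $w'$ such that $|w'|=|w|$, $\ct_{w'}/n\in\cU_0$ and $\|\ct^{(k)}_w-\ct^{(k)}_{w'}\|_1\le\delta n$. Averaging 1) over these words gives
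\[P_n(w)\le e^{-n(A'+h(\nu)-2\eta)}+e^{-n/\eps},\]
and \eqref{eq:max} follows. If $\eps$ is small and $n$ is large, then $\ct_{w_n}/j\in\cU$ for all $|j-n|\le\eps n$. So \eqref{eq:max} gives the upper bound in 2).

For the lower bound, assume that $\Phi(\nu)<\infty$. Fix a small $\eps$ with $1/\eps>\Phi(\nu)+1$, and take $k$ and $\delta$ from 1). Let $n'=\lfloor(1-\gamma)n\rfloor$, where $\gamma>0$ is much smaller than $\delta$ and $\eps$. Apply the LDP and Theorem~\ref{th:count} to a sufficiently small neighborhood $\cU$ of $\nu$. For large $n$ they give a word $w$ with
\[\ct_w/n'\in\cU,\qquad P_{n'}(w)\ge e^{-n'(\Phi(\nu)+\eps)}.\]
Since $\nu\ne0$, we may choose $\cU$ so small that $|w|\le|w_n|$ and $\|\ct_w^{(k)}-\ct_{w_n}^{(k)}\|_1\le\delta n'$. Part 1) at time $n'$ now yields $P_n^{2\eps}(w_n)\ge\frac12e^{-n(\Phi(\nu)+2\eps)}$.
\end{IEEEproof}

As an application we obtain the R\'enyi entropy rates, which govern the exponents of lossless source coding and of guessing. They involve the probabilities of individual atypical words, so the LDP alone does not determine them. No tolerance in the number of steps is needed here.

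\begin{corollary}\label{cor:renyi}
Suppose that the law has point mutations, or is a $\tau$-mutation law with full support. Then for every $s>0$,
\[\lim_{n\to\infty}\frac1n\log\sum_wP_n(w)^s=\sup_{\nu:\ I(\nu)<\infty}\bigl\{(1-s)h(\nu)-sI(\nu)\bigr\}.\]
In particular, the R\'enyi entropy of $S(n)$ of any order $s>0$, $s\ne1$, divided by $n$, converges.
\end{corollary}

\begin{IEEEproof}
The bound \eqref{eq:max} holds in both cases. For $\tau$-mutation laws it follows from \eqref{eq:phi} and Corollary~\ref{cor:sanov}. Let $\Gamma$ be the set of words with $\ct_w/n$ in a small neighborhood of $\nu$, and let $M=\max_{w\in\Gamma}P_n(w)$. Up to factors $e^{\eta n}$ with $\eta$ arbitrarily small,
\[|\Gamma|\le e^{nh(\nu)},\qquad\Pr(S(n)\in\Gamma)\ge e^{-nI(\nu)},\qquad M\le e^{-n(I(\nu)+h(\nu))}.\]
If $I(\nu)=\infty$, the last bound holds with an arbitrarily large exponent. The sum over $\Gamma$ is at most $|\Gamma|M^s$, and a finite cover of the compact state space gives the upper bound. For the lower bound, the sum over $\Gamma$ is at least $|\Gamma|^{1-s}\Pr(S(n)\in\Gamma)^s$ if $s\ge1$, and at least $M^{s-1}\Pr(S(n)\in\Gamma)$ if $s<1$.
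\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

We have shown that the $k$-tuple counts of a mutation system determine the exponential order of the probability of a word in two settings. For fixed-length laws with full support, the exponent is given by the Perron eigenvectors of the substitution matrices, with an explicit error. For local laws with point mutations, it equals the rate function plus the entropy of the type, for words of linear length and with a vanishing tolerance in the number of steps. The large deviation principle itself holds for all self-reproducing systems.

Our results for general laws are qualitative. It would be useful to know whether the error of order $\log k/k$ per symbol persists for context-dependent rules, and to compute $I$ efficiently in that case. Another question is whether the phase transition of Theorem~\ref{th:transition} has an analogue when there is no substitution matrix. Finally, our proofs use the bounded range of the rules, and do not cover interspersed duplications or duplications of unbounded length.

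\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:tiles}]
Cut $w$ into segments of length $k^2$, leaving fewer than $k^2$ symbols at the end. In each segment choose an independent uniform offset $j\in[k]$, and place $k-1$ tiles of length $k$ at the positions $j,j+k,\dots,j+(k-2)k$. The tiles are disjoint, and they cover all but at most $|w|/k+k^2$ symbols.

Let $X_w(u)$ be the number of tiles equal to $u\in\cA^k$. Each of the first $k^2-k$ positions of a segment starts a tile with probability $1/k$. Hence
\[\bigl\|k\,\E[X_w]-\ct_w^{(k)}\bigr\|_1\le\frac{|w|}{k}+k^2.\]
The segments are independent, so $\E\|X_w-\E[X_w]\|_1=O_k(\sqrt{|w|})$. Fix offsets for which the deviation is at most this expectation, and do the same for $w'$. Then
\[k\|X_w-X_{w'}\|_1\le\|\ct_w^{(k)}-\ct_{w'}^{(k)}\|_1+\frac{|w|+|w'|}{k}+O_k\bigl(\sqrt{|w|+|w'|}\bigr).\]
Pair equal tiles of $w$ and $w'$ for as long as possible. There are at most $|w|/k$ pairs, and the unpaired tiles contain $k\|X_w-X_{w'}\|_1$ symbols in total. Adding the symbols that lie in no tile proves the lemma.
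\end{IEEEproof}

\end{document}
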